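# Pentadiagonal Lagrangian–Doubly Nonnegative Relaxations Simulate All Bounded Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrangian–doubly nonnegative (DNN) relaxation of a quadratic optimization problem minimizes a linear function over the DNN matrices whose upper-left element is 1. Arima, Kim and Kojima raised the question of how to exploit sparsity of its objective matrix. We show that the full difficulty of semidefinite programming is already present when this matrix is pentadiagonal. Every semidefinite program (SDP) of sparse size $s$ whose variable has diagonal bounded by 1 is converted, in $O(s)$ arithmetic operations, into a pentadiagonal relaxation of order $n=O(s)$. If the SDP is feasible, its optimal value is recovered exactly as the Lagrangian parameter tends to infinity. A parameter polynomial in $n/\varepsilon$ suffices for tolerance $\varepsilon$ in the objective and constraints. An exact decision version of the pentadiagonal relaxation is polynomial-time equivalent to general SDP feasibility. We also prove two unconditional lower bounds of optimal order. Every exact semidefinite representation of the pentadiagonal part of the $n\times n$ DNN cone needs a block of order $\Omega(n)$. On a single pentadiagonal instance, $\Omega(n^2)$ of the nonnegativity constraints can each be indispensable. In the tridiagonal case, blocks of order two are known to suffice.

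**Key words.** Lagrangian relaxation, doubly nonnegative relaxation, semidefinite programming, sparsity, matrix completion, extended formulation.

**AMS Classification.** 90C20, 90C22, 90C60, 15A83

## 1 Introduction

This paper concerns conic relaxations of quadratic optimization problems (QOPs) in nonnegative variables with linear, binary and complementarity constraints.

Burer [4] reformulated linearly constrained mixed-binary QOPs as completely positive programs. Arima, Kim and Kojima [1] gathered all the constraints into one penalty matrix $H$, which leaves only the equation $X_{11}=1$. With the doubly nonnegative (DNN) cone $\mathbb D^n$ in place of the completely positive cone, their relaxation becomes

$$
\eta(\lambda)=\inf\{(Q+\lambda H)\bullet X: X\in\mathbb D^n,\ X_{11}=1\}. \tag{1}
$$

This is problem (22) of [1]. Kim, Kojima and Toh [10] developed it into the Lagrangian–DNN method.

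The last section of [1] observes that the $n(n-1)/2$ constraints $X_{ij}\ge0$ obstruct the use of sparsity in (1). It suggests keeping only those on the support of $Q+\lambda H$, and leaves the matter for future research. The potential gain is large. Without the other sign constraints, a chordal sparsity pattern allows the matrix variable to be replaced by its clique submatrices [7, 8]. For a pentadiagonal objective matrix, these are $n-2$ matrices of order three. Positive semidefinite completion on chordal patterns can even be solved exactly in polynomial time [12].

Less is known when all sign constraints are kept. Drew and Johnson [6] proved that the clique conditions characterize DNN completability exactly for block-clique graphs. Kim, Kojima and Toh [11] used this to decompose DNN relaxations with such patterns. Günlük et al. [9] treat general patterns with sparse cuts, separated by solving an SDP of full order. Azuma, Kim and Yamashita [3] study tightness for patterns built from cycles and edges. The negative half of the Drew–Johnson theorem excludes only one particular description. It leaves open whether larger blocks, auxiliary variables or a good selection of sign constraints could make (1) cheap for a narrow band.

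We show that in the worst case none of these devices works, even for pentadiagonal matrices.

* Every semidefinite program (SDP) with an explicit bound on its variable reduces to a pentadiagonal instance of (1) of linear size. A high-accuracy algorithm for these instances therefore gives one for general bounded sparse SDPs, with the same exponent in the running time (Theorem 3.2).
* An exact SDP reformulation valid for all pentadiagonal objectives needs a block of order $\Omega(n)$, however many blocks it uses (Theorem 3.3).
* On some pentadiagonal instances, each of $\Omega(n^2)$ sign constraints outside the band is indispensable (Theorem 3.3).

The bandwidth is the smallest possible. A path is a block-clique graph, so the tridiagonal case decomposes into DNN blocks of order two [6].

The proof reads $X$ as the Gram matrix of a sequence of vectors that winds many times around a convex polygon. The penalty makes each section of the sequence rigid, but lets the sections turn about a common plane. Sign constraints between nearly opposite points of the polygon then impose prescribed inequalities between arbitrarily distant sections. The view of matrix completion as a rigidity problem is taken from earlier work such as [13], and Lemma 4.1 is an explicit form of Connelly's stress for Cauchy polygons [5]. The bound on block order uses a theorem of Averkov [2].

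Section 2 fixes notation. Section 3 states the embedding result, Theorem 3.1, and derives Theorems 3.2 and 3.3 from it. Theorem 3.1 is proved in Section 4. Section 5 discusses the scope of the results.

## 2 Notation and symbols

$$
\begin{array}{rcl}
\mathbb S^n,\ \mathbb S^n_+&=&\text{the symmetric and the positive semidefinite matrices of order } n,\\
\mathbb N^n&=&\text{the entrywise nonnegative matrices in }\mathbb S^n,\\
\mathbb D^n&=&\mathbb S^n_+\cap\mathbb N^n,\text{ whose dual cone is }\mathbb S^n_++\mathbb N^n,\\
A\bullet X,\ \langle u,v\rangle&=&\text{the trace and the Euclidean inner products},\\
\|A\|_1,\ \operatorname{nnz}(A)&=&\sum_{i,j}|A_{ij}|\text{ and the number of nonzero elements of }A,\\
S^*&=&\{y:\langle y,x\rangle\ge0\text{ for all }x\in S\},\\
\operatorname{cl\,cone}S&=&\text{the closed convex cone generated by } S\ne\emptyset,\text{ equal to }S^{**}.
\end{array}
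$$

The *band* consists of the positions $(i,j)$ with $|i-j|\le2$. A matrix, or its quadratic form, is *pentadiagonal* if it vanishes outside the band. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 Main results

### 3.1 Entrywise systems and pentadiagonal penalties

For $H\in\mathbb S^n_++\mathbb N^n$, problem (1) is the Lagrangian relaxation of

$$
\eta^*=\inf\{Q\bullet X:X\in F(H)\},\qquad F(H)=\{X\in\mathbb D^n:X_{11}=1,\ H\bullet X=0\}. \tag{2}
$$

In particular, $\eta(\lambda)\le\eta^*$.

An *entrywise system* is a system

$$
Z\in\mathbb S^r_+,\qquad \sigma_j(Z_{kl}-c_j)\ge0\quad(k\in I_j,\ l\in J_j,\ j=1,\dots,q), \tag{3}
$$

where $\sigma_j\in\{1,-1\}$, $|c_j|\le4$, and $I_j,J_j$ are nonempty subsets of $\{1,\dots,r\}$. We always assume that the inequalities $Z_{kk}\le4$ $(k=1,\dots,r)$ are included. An equation $Z_{kl}=c$ is written as two inequalities. The *size* of (3) is $\sum_j(|I_j|+|J_j|)$. No restriction is placed on the pattern of constrained elements.

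**Theorem 3.1.** *From an entrywise system of size $s$, one can compute the following in $O(s)$ arithmetic operations:*

* *an order $n$ with $s\le n=O(s)$;*
* *a pentadiagonal $H\in\mathbb S^n_++\mathbb N^n$ with elements of magnitude $O(1)$;*
* *diagonal matrices $Q_1,\dots,Q_r$, each with two nonzero elements of magnitude $O(n^2)$, of which only the $(1,1)$th is negative.*

*Each inequality of (3) has its own position above the diagonal and outside the band, and the following assertions hold.*

*(i) Let $Z\in\mathbb S^r_+$ have diagonal elements at most 4. Then there is an $X\in\mathbb S^n_+$ with*
$$X_{11}=1,\qquad H\bullet X=0,\qquad Q_k\bullet X=Z_{kk}\quad(k=1,\dots,r),$$
*whose negative elements above the diagonal are exactly at the positions of the inequalities that $Z$ violates.*

*(ii) Let $X\in\mathbb D^n$, $X_{11}=1$ and $h=H\bullet X\le n^{-2}$. Then the elements of $X$ are $O(1)$. Moreover, some $Z\in\mathbb S^r_+$ satisfies every inequality of (3), and every equation $Z_{kk}=Q_k\bullet X$, up to an error $O(n^3\sqrt h)$.*

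Taking $h=0$, we see that the map $X\mapsto(Q_k\bullet X)_{k=1}^r$ sends $F(H)$ onto the set of diagonals of the solutions of (3).

### 3.2 Reduction of general SDPs

Consider the SDP

$$
\begin{array}{ll}
\text{minimize}&C\bullet Y\\
\text{subject to}&Y\in\mathbb S^m_+,\quad Y_{kk}\le1\ (k=1,\dots,m),\quad A_j\bullet Y=\beta_j\ (j=1,\dots,p),\\
&Y_{kl}=0\quad(k\in U_j,\ l\in V_j,\ j=1,\dots,p'),
\end{array} \tag{4}
$$

where $\|C\|_1\le1/2$, $\|A_j\|_1\le1$, $|\beta_j|\le1$, and $U_j,V_j$ are disjoint nonempty index sets. Any standard-form SDP with a known bound on its variable takes this form after scaling, with $p'=0$. The zero blocks are allowed because they can be encoded at very low cost, which is used in Section 3.3. The *size* of (4) is

$$
s=m+p+\operatorname{nnz}(C)+\sum_j\operatorname{nnz}(A_j)+\sum_j(|U_j|+|V_j|).
$$

Let $\theta(\varepsilon)$ be the optimal value of (4) when each linear constraint may be violated by $\varepsilon$. If (4) is feasible, compactness gives $\theta(\varepsilon)\to\theta(0)$ as $\varepsilon\to0$.

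**Theorem 3.2.** *From an SDP (4) of size $s$, one can compute in $O(s)$ arithmetic operations a diagonal $Q$ and a pentadiagonal $H\in\mathbb S^n_++\mathbb N^n$, of order $n=O(s)$ and with elements of magnitude $O(n^2)$, for which (iii) and (iv) hold.*

*(iii) $F(H)\neq\emptyset$ if and only if (4) is feasible. In that case, $\theta(0)=1-2/\eta^*$.*

*(iv) There is an absolute constant $\gamma$ such that, if (4) is feasible, $0<\varepsilon\le1$ and $\lambda\ge\gamma n^{12}\varepsilon^{-4}$, then $1/2\le\eta(\lambda)\le4$ and*
$$
\theta(\varepsilon)-\varepsilon\ \le\ 1-\frac2{\eta(\lambda)}\ \le\ \theta(0).
$$

*Furthermore:*

*(v) The following problem is polynomial-time equivalent to the feasibility problem for arbitrary rational SDPs, bounded or not. Given a rational pentadiagonal $M$, decide whether $M\bullet X\le0$ for some $X\in\mathbb D^n$ with $X_{11}=1$.*

Suppose that an algorithm approximates the value of pentadiagonal instances of (1) in $O(n^\alpha)$ operations, where $\alpha\ge1$, up to factors polylogarithmic in the order, the data magnitude and the inverse accuracy. By (iv), it also approximates the value of every feasible SDP (4), in the sense stated there, in $O(s^\alpha)$ operations up to such factors.

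**Proof of (iii) and (iv).** We first rewrite (4) as an entrywise system by an elementary Gram vector construction. The matrix $Z$ is the Gram matrix of the vectors introduced below. Each is required to have squared norm at most 4.

For each $k$, introduce unit vectors $u_k^+,u_k^-$, and let $Y$ be the Gram matrix of the vectors $y_k=(u_k^++u_k^-)/2$. Every $Y\in\mathbb S^m_+$ with diagonal at most 1 arises in this way. Indeed, take $u_k^\pm=y_k\pm\sqrt{1-Y_{kk}}\,e_k$ with new orthonormal directions $e_k$. For this choice, all four products $\langle u_k^\pm,u_l^\pm\rangle$ equal $Y_{kl}$ when $k\ne l$. We require these four products to vanish for $k\in U_j$, $l\in V_j$. This contributes $O(|U_j|+|V_j|)$ to the size.

For each $A\in\{C,A_1,\dots,A_p\}$, expand

$$
A\bullet Y=\sum_{t=1}^T\alpha_t\langle u_t,u_t'\rangle,\qquad T=4\operatorname{nnz}(A),\qquad\sum_t|\alpha_t|=\|A\|_1,
$$

where $u_t,u_t'$ are among the $u_k^\pm$. For this $A$, introduce unit vectors $f_t,g_t$ $(0\le t\le T)$ and vectors $\hat f_t,\hat g_t$ $(1\le t\le T)$. Require $\langle f_0,g_0\rangle=0$. For each $t\ge1$, require the three sets $\{f_{t-1},g_{t-1}\}$, $\{u_t,u_t'\}$, $\{f_t,g_t\}$ to be orthogonal to one another, and impose

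$$
\begin{gathered}
\|\hat f_t\|^2=3,\qquad\langle\hat f_t,f_{t-1}\rangle=\langle\hat f_t,u_t\rangle=\langle\hat f_t,f_t\rangle=1,\qquad \langle\hat f_t,\hat g_t\rangle=0,\\
\|\hat g_t\|^2=2+\alpha_t^2,\qquad\langle\hat g_t,g_{t-1}\rangle=1,\qquad\langle\hat g_t,u_t'\rangle=\alpha_t,\qquad\langle\hat g_t,g_t\rangle=-1.
\end{gathered}
$$

Expanding the squared norms of the differences shows that

$$
\hat f_t=f_{t-1}+u_t+f_t,\qquad\hat g_t=g_{t-1}+\alpha_tu_t'-g_t. \tag{5}
$$

Hence the constraint $\langle\hat f_t,\hat g_t\rangle=0$ says that

$$
\langle f_t,g_t\rangle=\langle f_{t-1},g_{t-1}\rangle+\alpha_t\langle u_t,u_t'\rangle, \tag{6}
$$

and so $\langle f_T,g_T\rangle=A\bullet Y$. Conversely, the partial sums in (6) lie in $[-1,1]$. These constraints can therefore always be met by placing each pair $f_t,g_t$ in a new orthogonal plane and defining $\hat f_t,\hat g_t$ by (5).

For $A=A_j$, require $\langle f_T,g_T\rangle=\beta_j$. For $A=C$, denote the last pair by $f,g$, and introduce a vector $z$ with $\langle z,f\rangle=1$ and $\langle z,g\rangle=-1$. The resulting system has size between $s$ and $O(s)$, and it has two properties.

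(a) *If $Y$ is feasible for (4) and $2/(1-C\bullet Y)\le\omega\le4$, the system has a solution with $\|z\|^2=\omega$.*

To see this, note that $|C\bullet Y|\le1/2$. The vector $z=(f-g)/(1-C\bullet Y)$ satisfies both of its equations and has squared norm $2/(1-C\bullet Y)\le4$. Larger values are obtained by adding an orthogonal component.

(b) *If the vectors violate each constraint by at most $\xi\le1/8$, then $Y$ violates the linear constraints of (4) by $O(s\sqrt\xi)$, and*

$$
\|z\|^2\ge2/3,\qquad C\bullet Y\le1-2/\|z\|^2+O(s\sqrt\xi).
$$

In this case all norms are $O(1)$, so (5) and (6) hold up to $O(\sqrt\xi)$. Thus $\langle f_T,g_T\rangle=A\bullet Y+O(s\sqrt\xi)$ for each $A$. The diagonal bounds and zero blocks of $Y$ are violated by at most $\xi$. The last two inequalities of (b) follow from the Cauchy–Schwarz bounds

$$
(1-\xi)^2\le\|z\|^2(1+\xi),\qquad(2-2\xi)^2\le\|z\|^2\big(2+2\xi-2\langle f,g\rangle\big).
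$$

Now apply Theorem 3.1, and let $Q$ be the matrix $Q_k$ belonging to $z$. By (a) and (i), every feasible $Y$ gives an $X\in F(H)$ with $Q\bullet X=2/(1-C\bullet Y)$. By (ii) and (b) with $h=\xi=0$, every $X\in F(H)$ gives a feasible $Y$ with $Q\bullet X\ge2/(1-C\bullet Y)$. This proves (iii), and shows that $\eta^*\le4$ when (4) is feasible.

For (iv), take any $X$ feasible for (1) with $(Q+\lambda H)\bullet X\le5$. Since $Q\bullet X\ge-O(n^2)$, we have $h=H\bullet X=O(n^2/\lambda)$. For large $\gamma$, assertion (ii) applies, and its error $\xi$ satisfies

$$
\xi=O(n^4\lambda^{-1/2}),\qquad s\sqrt\xi=O(\gamma^{-1/4}\varepsilon).
$$

Also $\big|\|z\|^2-Q\bullet X\big|\le\xi$. If $\gamma$ is large enough, (b) gives $Q\bullet X\ge1/2$ and

$$
\theta(\varepsilon)\le1-\frac2{Q\bullet X}+\varepsilon\le1-\frac2{(Q+\lambda H)\bullet X}+\varepsilon.
$$

Taking the infimum over $X$ proves the lower bounds in (iv). The upper bounds follow from $\eta(\lambda)\le\eta^*$ and (iii). ∎

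**Proof of (v).** The stated problem is itself an SDP feasibility problem. Conversely, consider a rational system $Y\in\mathbb S^m_+$, $A_j\bullet Y=\beta_j$. By Porkolab and Khachiyan [15], if it is feasible, it has a solution of norm at most $2^{2^L}$, where $L$ is a fixed polynomial in the input length. We use the familiar repeated squaring construction (see [16]):

$$
t_0=\tfrac12,\qquad\begin{pmatrix}t_{i+1}&t_i\\t_i&1\end{pmatrix}\in\mathbb S^2_+\ \ (0\le i<L),\qquad Y'\in\mathbb S^m_+,\qquad A_j\bullet Y'=\beta_jt_L,
$$

with all diagonal elements at most 1. The $2\times2$ constraints force $t_L\ge2^{-2^L}$ and permit equality. Thus the new system is feasible exactly when the original one is, through $Y'=t_LY$.

Regard its blocks as principal submatrices of one matrix, equate the copies of each $t_i$, and scale the equations. This gives the form (4). By (iii), it is feasible exactly when the answer for $M=H$ is yes. In the construction of Section 4, each element of $H$ results from $O(1)$ rational operations on the data and on integers of magnitude $O(s)$. Hence the reduction takes polynomial time. ∎

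### 3.3 Lower bounds on the block order and the number of inequalities

For a positive integer $d$, let $\mathcal R_d$ be the family of affine images of sets $\mathcal K\cap\mathcal L$, where $\mathcal L$ is an affine subspace and $\mathcal K$ is a finite product of positive semidefinite cones of order at most $d$. Define

$$
\mathbb B^n=\{(X_{ij})_{|i-j|\le2}:X\in\mathbb D^n\}.
$$

For a pentadiagonal objective, (1) is a linear problem over the section $X_{11}=1$ of $\mathbb B^n$. The dual cone $(\mathbb B^n)^*$ consists of the pentadiagonal matrices in $\mathbb S^n_++\mathbb N^n$. These are the sparse DNN cuts of [9] for this pattern.

For a set $K$ of positions above the diagonal, let $\eta_K(\lambda)$ be the value of (1) when $X\in\mathbb D^n$ is weakened to $X\in\mathbb S^n_+$ and $X_{ij}\ge0$ $((i,j)\in K)$. The suggestion of [1] is to take for $K$ the support of $Q+\lambda H$.

**Theorem 3.3.**

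*(vi) There is an absolute constant $c>0$ with the following property. If $\mathbb B^n$, its section $X_{11}=1$, or $(\mathbb B^n)^*$ belongs to $\mathcal R_d$, then $d\ge cn$.*

*(vii) For every $m\ge1$, there are a pentadiagonal $H\in\mathbb S^n_++\mathbb N^n$ with $n=O(m)$ and a set $K_0$ of $m^2$ positions outside the band such that, for $Q=O$,*
$$
\eta(\lambda)\to\infty\ \text{ as }\lambda\to\infty,\qquad\text{but}\qquad\eta_K(\lambda)\le0\ \text{ for all }\lambda\text{ whenever }K\not\supseteq K_0.
$$

Both bounds are optimal up to constant factors, since (1) itself has one semidefinite block of order $n$ and fewer than $n^2/2$ sign constraints.

**Proof of (vi).** The family $\mathcal R_d$ is closed under affine images and intersections with affine subspaces. We also use the standard fact that it is closed under $S\mapsto S^*$ for $S\ne\emptyset$. To verify this, write $S=\{\pi U:U\in\mathcal K,\ \mathcal AU=\beta\}$ with $\pi$ linear, adding a scalar block fixed to 1 if necessary. Replace $\mathcal K$ by its smallest face containing the feasible set. This face is again a product of positive semidefinite cones of order at most $d$, and Slater's condition holds in its span. Conic duality [14] gives

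$$
S^*=\{y:\pi^Ty-\mathcal A^Tw\in\mathcal K\text{ and }\beta^Tw\ge0\text{ for some }w\}\in\mathcal R_d.
$$

Consequently, $\mathcal R_d$ is also closed under $S\mapsto\operatorname{cl\,cone}S$.

The cone $\mathbb B^n$ is closed, because the diagonal of a DNN matrix bounds all its elements. Thus $\mathbb B^n=(\mathbb B^n)^{**}$, and it suffices to treat the section $X_{11}=1$.

Fix $\ell\ge1$. Let $\mathbb T$ be the cone of vectors $t=(t_0,\dots,t_{2\ell})$ whose Toeplitz matrix $(t_{|i-j|})_{i,j=0}^{2\ell}$ is positive semidefinite. By the Carathéodory–Toeplitz theorem, $\mathbb T$ is generated by the vectors $(\cos i\vartheta)_{i=0}^{2\ell}$. The substitution $x=\cos\vartheta$ makes it linearly isomorphic to

$$
\operatorname{cl\,cone}\{(1,x,\dots,x^{2\ell}):-1\le x\le1\}.
$$

Averkov [2, Corollary 14] proved that this moment cone belongs to $\mathcal R_d$ only if $d\ge\ell+1$.

We describe $\mathbb T$ by constraints of the form (4) of size $O(\ell)$. Let $Y$ be the Gram matrix of vectors $y_0,\dots,y_{2\ell}$ and $y_i^{M,\pm}$, where $M\in\{2\ell-1,2\ell\}$ and $0\le i\le M$. Impose

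$$
\big\|y_i^{M,\pm}-\tfrac12(y_i\pm y_{M-i})\big\|^2=0,\qquad\langle y_i^{M,+},y_j^{M,-}\rangle=0\qquad(0\le i,j\le M).
$$

These are $O(\ell)$ linear equations in $Y$ with $O(1)$ terms each, and two zero blocks. They imply $\langle y_i,y_j\rangle=\langle y_{M-i},y_{M-j}\rangle$. Using $M=2\ell-1$ and then $M=2\ell$, we get $\langle y_i,y_j\rangle=\langle y_{i+1},y_{j+1}\rangle$ for $i,j<2\ell$. Conversely, any Toeplitz Gram matrix satisfies $\langle y_i+y_{M-i},y_j-y_{M-j}\rangle=0$. With the diagonal bounds of (4), the vector $t=(\langle y_0,y_i\rangle)_i$ therefore ranges exactly over $\{t\in\mathbb T:t_0\le1\}$.

Carry out the construction of Section 3.2 with all $4\ell+2$ objectives $\pm t_i/2$ at once, giving each its own chain and its own vector $z_i^\pm$. Theorem 3.1 gives a pentadiagonal $H$ of order $n_\ell=O(\ell)$. Put $x_i^\pm=\|z_i^\pm\|^2-2$ and

$$
\varphi(\tau)=\frac2{1-\tau/2}-2=\tau+\frac{\tau^2}{2-\tau}.
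$$

By (a), (b) with $\xi=0$, and Theorem 3.1, an affine function of the diagonal of $X$ maps $F(H)$ onto

$$
S=\{(x^+,x^-):\text{for some }t\in\mathbb T\text{ with }t_0\le1,\ \ \varphi(\pm t_i)\le x_i^\pm\le2\text{ for all }i\}.
$$

The equation $H\bullet X=0$ involves only the band. So if the section of $\mathbb B^{n_\ell}$ belongs to $\mathcal R_d$, then so do $S$ and $\operatorname{cl\,cone}S$.

We claim that

$$
\mathbb T=\{t:(t,-t)\in\operatorname{cl\,cone}S\}.
$$

For $t\in\mathbb T$ and small $\varepsilon>0$, the point with coordinates $\varphi(\pm\varepsilon t_i)$ lies in $S$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $(t,-t)$. In the other direction, $\varphi(\tau)\ge\tau$ on $[-1,1]$, so $S$ lies in the convex cone

$$
\{(x^+,x^-):-x^-\le t'\le x^+\text{ for some }t'\in\mathbb T\}.
$$

This cone is closed, since $(x^+,x^-)$ bounds $t'$. It contains $(t,-t)$ only if $t\in\mathbb T$. The claim follows.

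Hence $\mathbb T\in\mathcal R_d$ and $d\ge\ell+1$. For $n\ge n_\ell$, the section of $\mathbb B^n$ projects onto that of $\mathbb B^{n_\ell}$. Since $n_\ell=O(\ell)$, this proves (vi). ∎

**Proof of (vii).** Consider vectors $u_1,\dots,u_m$ and $f_0,\dots,f_m$ with $\|f_i\|^2=i/m^2$ and, for $i\ge1$,

$$
\|u_i\|^2=1,\quad\langle f_{i-1},u_i\rangle=0,\quad\langle f_i,f_{i-1}\rangle=\frac{i-1}{m^2},\quad\langle f_i,u_i\rangle=\frac1m.
$$

These equations force $f_0=0$ and $f_i=f_{i-1}+u_i/m$. Take a second family $u_i',f_i'$ with the same constraints, and add

$$
\langle f_m,f_m'\rangle=-1/m^2,\qquad\langle u_k,u_l'\rangle\ge0\quad(1\le k,l\le m).
$$

With the diagonal bounds, this is an entrywise system of size $O(m)$. It is infeasible, because $m^2\langle f_m,f_m'\rangle=\sum_{k,l}\langle u_k,u_l'\rangle$.

Let $H$ be given by Theorem 3.1, and let $h_0$ be the infimum of $H\bullet X$ over the feasible region of (1). If $h_0=0$, then (ii) and compactness would give a solution of the system. So $h_0>0$, and $\eta(\lambda)=\lambda h_0\to\infty$.

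Let $K_0$ consist of the positions of the $m^2$ inequalities $\langle u_k,u_l'\rangle\ge0$, and suppose that $K$ omits the one for $(k,l)$. Choose $u_1,\dots,u_m$ and the $u_j'$ with $j\ne l$ orthonormal, and put $u_l'=-u_k$. With the corresponding $f_i,f_i'$, only the inequality for $(k,l)$ is violated. By (i), some $X$ with $H\bullet X=0$ is feasible for the problem defining $\eta_K(\lambda)$. Hence $\eta_K(\lambda)\le0$. ∎

## 4 Proof of Theorem 3.1

### 4.1 A pentadiagonal form attached to a convex arc

Let $p_1,\dots,p_L\in\mathbb R^3$, $L\ge4$, satisfy $\det(p_i,p_j,p_k)>0$ whenever $i<j<k$. Put $d_{ij}=\det(p_1,p_i,p_j)$. For $3\le t\le L-1$ and $v\in\mathbb R^L$, define

$$
\begin{aligned}
D_t(v)&=\frac{v_{t-1}}{d_{t-1,t}}-\frac{d_{t-1,t+1}\,v_t}{d_{t-1,t}\,d_{t,t+1}}+\frac{v_{t+1}}{d_{t,t+1}},\\
\mu_t&=\frac{\det(p_{t-1},p_t,p_{t+1})}{d_{t-1,t}\,d_{t,t+1}}>0,\qquad R_t(v)=D_t(v)-\mu_tv_1.
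\end{aligned}
$$

**Lemma 4.1.** *Each $R_t$ vanishes on $(Tp_1,\dots,Tp_L)$ for every linear map $T$ on $\mathbb R^3$. The quadratic form*

$$
\Phi(v)=\sum_{t=3}^{L-1}\frac{d_{tL}}{\mu_t}R_t(v)^2+2v_1v_L \tag{7}
$$

*is pentadiagonal, and its matrix lies in $\mathbb S^L_++\mathbb N^L$.*

**Proof.** Cramer's rule gives

$$
\det(p_{t-1},p_t,p_{t+1})\,p_1-d_{t,t+1}\,p_{t-1}+d_{t-1,t+1}\,p_t-d_{t-1,t}\,p_{t+1}=0,
$$

which is the first assertion. The last assertion holds because $d_{tL}/\mu_t>0$.

When the squares in (7) are expanded, terms outside the band can come only from

$$
-2v_1\sum_{t=3}^{L-1}d_{tL}D_t(v)+2v_1v_L.
$$

Put $f_t=d_{tL}$ for $1\le t\le L$. This is a linear function of $p_t$, and $f_1=f_L=0$. Hence $D_i(f)=R_i(f)=0$. For $4\le i\le L-1$, the coefficient of $v_i$ in $\sum_tf_tD_t(v)$ is

$$
\frac{f_{i-1}}{d_{i-1,i}}-\frac{d_{i-1,i+1}\,f_i}{d_{i-1,i}\,d_{i,i+1}}+\frac{f_{i+1}}{d_{i,i+1}}=D_i(f)=0.
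$$

The coefficient of $v_L$ is $f_{L-1}/d_{L-1,L}=1$. Thus every term $v_1v_i$ with $i\ge4$ cancels. ∎

### 4.2 Construction of the matrices

First add an index $0$ to (3), together with the equations $Z_{0l}=0$ $(l=0,\dots,r)$. They form two further groups of inequalities, with $I_j=\{0\}$ and $J_j=\{0,\dots,r\}$. The size remains $O(s)$. From now on, $q$ counts these two groups as well.

**The polygon.** Consider the following ten points, in this cyclic order:

$$
\begin{gathered}
a=(1,\tfrac57,-\tfrac57),\quad E=(1,1,0),\quad b=(1,\tfrac57,\tfrac57),\quad N=(1,0,1),\\
a'=(1,-\tfrac35,\tfrac45),\quad a''=(1,-\tfrac45,\tfrac35),\quad W=(1,-1,0),\\
b'=(1,-\tfrac45,-\tfrac35),\quad b''=(1,-\tfrac35,-\tfrac45),\quad S=(1,0,-1).
\end{gathered}
$$

Their last two coordinates are the vertices of a strictly convex decagon, listed counterclockwise. So any three of them in cyclic order have positive determinant. Direct calculation shows that all their inner products are positive, except for the six orthogonal pairs

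$$
\{a,a'\},\quad\{a,a''\},\quad\{b,b'\},\quad\{b,b''\},\quad\{E,W\},\quad\{N,S\}. \tag{8}
$$

Put $\kappa=\|a\|^2=99/49$, $\nu=(5,-7,0)$ and $\rho(p)=\langle\nu,p\rangle$. Then $\|\nu\|^2=74$ and

$$
\rho(a)=\rho(b)=0,\quad\rho(N)=\rho(S)=5,\quad\rho(E)=-2,\quad\rho(W)=12,\quad\rho(a')=46/5.
$$

Fix small balls around $E,N,W,S$. Choose their radius so that the positive determinants, the positive inner products and the nonzero values of $\rho$ above stay bounded away from zero when these points vary in their balls. This includes inner products of two points in the same ball.

**Points for the inequalities.** For $j=1,\dots,q$, let $\tau_j=\epsilon_0j/q$, where $\epsilon_0\in(0,1)$ is a small rational constant. If $\sigma_j=-1$, let

$$
\omega_j=\Big(\frac{1-\tau_j^2}{1+\tau_j^2},\ \frac{2\tau_j}{1+\tau_j^2}\Big).
$$

If $\sigma_j=1$, let $\omega_j$ be this unit vector rotated counterclockwise by a right angle. Let $\delta=\epsilon_1/q^2$ with a rational constant $\epsilon_1>0$, and define

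$$
\bar x_j=(1,\omega_j),\qquad w_j=(1,-\omega_j),\qquad x_j=\bar x_j-\delta c_j\frac{\rho(\bar x_j)\rho(w_j)}{\langle a,w_j\rangle}\,a.
$$

For small $\epsilon_0,\epsilon_1$, the points $x_j,w_j$ lie in the balls of $E,W$ if $\sigma_j=-1$, and in those of $N,S$ if $\sigma_j=1$. Since $\langle\bar x_j,w_j\rangle=0$ and $\rho(a)=0$, we have

$$
\langle x_j,w_j\rangle=-\delta c_j\rho(x_j)\rho(w_j),\qquad\sigma_j\rho(x_j)\rho(w_j)=\Omega(1). \tag{9}
$$

If $i\ne j$ and $\sigma_i=\sigma_j$, then

$$
\langle\bar x_i,w_j\rangle=\tfrac12\|\omega_i-\omega_j\|^2\ge\tfrac12(\tau_i-\tau_j)^2\ge\epsilon_0^2/(2q^2).
$$

The same lower bound holds for $\langle E,w_j\rangle$ when $\sigma_j=-1$, since $E$ corresponds to $\tau=0$. Also $\|x_i-\bar x_i\|=O(\delta)$. We can therefore fix $\epsilon_1$, small compared with $\epsilon_0^2$, so that

$$
\langle p,p'\rangle\ge4\delta\,|\rho(p)\rho(p')| \tag{10}
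$$

for all $p,p'$ among $a,b,a',a'',b',b'',E,x_1,\dots,x_q,w_1,\dots,w_q$, except for the pairs $\{x_j,w_j\}$. For the first four pairs in (8), both sides of (10) vanish.

**The sequence.** A *lap* is a sequence

$$
a,\ [E],\ b,\ [N],\ a',\ a'',\ [W],\ b',\ b'',\ [S],
$$

where each bracketed slot is empty or holds a point of the corresponding ball. For $k=0,\dots,r$, *section* $k$ consists of the following laps:

1. a first lap with all slots empty;
2. for each $j$ with $k\in I_j$, a lap holding $x_j$ in its slot;
3. for each $j$ with $k\in J_j$, a lap holding $w_j$ in its slot.

In laps of the last two kinds, the slot $[E]$ holds the point $E$ unless it already holds $x_j$. All remaining slots are empty.

Concatenate sections $0,\dots,r$, and append $a,b$ to the last one. Denote the resulting sequence by $p_1,\dots,p_n$, and the section containing position $i$ by $k(i)$. Then $p_1=a$, $p_2=b$ and $s\le n=O(s)$.

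Four *arcs*, each a run of consecutive positions, start in every lap:

* from its $a$ to its $a''$;
* from its $b$ to its $b''$;
* from its $a'$ to the next $a$;
* from its $b'$ to the next $b$.

An arc belongs to the section in which it starts. Each arc has between four and seven points, satisfies the hypothesis of Section 4.1, and has orthogonal end points. Two consecutive arcs of the same section share at least three positions. Between laps, this holds because the slot $[E]$ is filled. The last arc of a section and the first arc of the next share just two positions, which hold $a$ and $b$.

**The matrices.** Let $H$ be the matrix of the sum of the forms (7) over all arcs, each written in the variables at the positions of its arc. By Lemma 4.1, $H$ is pentadiagonal and lies in $\mathbb S^n_++\mathbb N^n$. All determinants occurring in (7) lie between positive absolute constants, so the elements of $H$ are $O(1)$.

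Let $i_k$ be the first position of section $k$ that holds $a'$. Define the diagonal matrix $Q_k$ by

$$
Q_k\bullet X=\frac{\kappa X_{i_ki_k}-2X_{11}}{\delta\rho(a')^2}. \tag{11}
$$

To the inequality $(j,k,l)$ of (3), assign the matrix position formed by the occurrence of $x_j$ in section $k$ and that of $w_j$ in section $l$. These matrix positions are distinct. They lie outside the band, since at least two other points separate the two occurrences. The matrices are computed in $O(s)$ operations.

### 4.3 Proof of assertion (i)

Write $Z$ as the Gram matrix of $z_1,\dots,z_r$, and put $z_0=0$. Define linear maps $T_kp=(p,\sqrt\delta\,\rho(p)z_k)$, and let $\kappa X$ be the Gram matrix of the vectors $v_i=T_{k(i)}p_i$. Thus

$$
\kappa X_{ii'}=\langle p_i,p_{i'}\rangle+\delta\rho(p_i)\rho(p_{i'})Z_{k(i)k(i')}. \tag{12}
$$

Clearly $X\in\mathbb S^n_+$ and $X_{11}=1$. Since $\|a'\|^2=2$, (11) gives $Q_k\bullet X=Z_{kk}$.

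All the maps $T_k$ agree on $a$ and $b$. Hence $v_i=T_kp_i$ throughout every arc of section $k$, and each $R_t$ vanishes on it. The end points of the arc are orthogonal, and $\rho$ vanishes on one of them. By (12), the last term of (7) also contributes zero. Thus $H\bullet X=0$.

By (9), the element of $\kappa X$ assigned to $(j,k,l)$ is

$$
\delta\rho(x_j)\rho(w_j)(Z_{kl}-c_j),
$$

a positive multiple of $\sigma_j(Z_{kl}-c_j)$. It is zero for the two added groups. Every other element is nonnegative by (10), because $|Z_{kl}|\le4$. This proves (i).

### 4.4 Proof of assertion (ii)

Write $\kappa X$ as the Gram matrix of $v_1,\dots,v_n$. Put $e=n\sqrt h\le1$ and $\Lambda=\max_i\|v_i\|\ge1$.

The number $\kappa h$ is a sum of nonnegative terms. They are positive multiples of $\|R_t(v)\|^2$, and twice the inner products of the vectors at the two ends of each arc. Consequently, on each arc, $\|R_t(v)\|=O(\sqrt h)$, and the end vectors have inner product $O(h)$.

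**Each section is nearly a linear image of its points.** On a given arc, let $T$ be the linear map that sends its first three points to the corresponding vectors $v_i$. The differences $v_i-Tp_i$ vanish at these three positions. By Lemma 4.1, they have the same values of $R_t$ as $v$. Solving successively for the at most four remaining differences gives $\|v_i-Tp_i\|=O(\sqrt h)$ on the whole arc.

Consecutive arcs of one section share three points whose determinant is bounded away from zero. Their maps therefore differ by $O(\sqrt h)$. At a change of section, the two maps differ by $O(\sqrt h)$ on $a$ and $b$. There are at most $n$ arcs, so these errors add up to $O(e)$. Modifying the first map of each section by $O(e)$, we obtain linear maps $T_0,\dots,T_r$ with

$$
T_ka=v_1,\qquad T_kb=v_2,\qquad\|v_i-T_kp_i\|=O(e)\ \text{ on all arcs of section }k. \tag{13}
$$

**The sections differ in only one direction.** By (13) and the bound on the end vectors,

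$$
\langle T_ka,T_ka'\rangle,\quad\langle T_ka,T_ka''\rangle,\quad\langle T_kb,T_kb'\rangle,\quad\langle T_kb,T_kb''\rangle\quad\text{are all }O(e\Lambda).
$$

Also $\|T_ka\|^2=\kappa=\|a\|^2$. Since $a,a',a''$ form a basis, it follows that

$$
\langle T_ka,T_kp\rangle=\langle a,p\rangle+O(e\Lambda) \tag{14}
$$

for $\|p\|=O(1)$. Use (14) with $p=b$. Since $a,b',b''$ also form a basis, we get

$$
\langle T_kb,T_kp\rangle=\langle b,p\rangle+O(e\Lambda). \tag{15}
$$

Decompose $p=\hat p+\rho(p)\nu/74$, where $\hat p$ is the orthogonal projection of $p$ onto $\operatorname{span}\{a,b\}=\nu^\perp$. Put

$$
u_k=T_k\nu/74,\qquad G_{kl}=\langle u_k,u_l\rangle-1/74.
$$

Then $T_kp=T_0\hat p+\rho(p)u_k$. By (14) and (15), up to an error $O(e\Lambda)$, the map $T_0$ preserves inner products on $\nu^\perp$, and every $u_k$ is orthogonal to $v_1$ and $v_2$. With (13), this gives

$$
\kappa X_{ii'}=\langle p_i,p_{i'}\rangle+\rho(p_i)\rho(p_{i'})G_{k(i)k(i')}+O(e\Lambda). \tag{16}
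$$

**The sign constraints give the system.** Apply $X_{ii'}\ge0$ at the position assigned to $(j,k,l)$. By (9) and (16),

$$
\sigma_j(G_{kl}-\delta c_j)\ge-O(e\Lambda). \tag{17}
$$

The enlarged system bounds every diagonal element from above, so $G_{kk}\le4\delta+O(e\Lambda)$ for $k=0,\dots,r$. Taking $i=i'$ in (16), we obtain $\Lambda^2\le O(1)+O(e\Lambda)$. Hence $\Lambda=O(1)$, which bounds the elements of $X$.

For the two added groups, (17) now gives $G_{0l}=O(e)$ for $l=0,\dots,r$. Let $Z\in\mathbb S^r_+$ be the Gram matrix of the vectors $(u_k-u_0)/\sqrt\delta$, $k=1,\dots,r$. Then

$$
Z_{kl}=\frac{G_{kl}-G_{k0}-G_{0l}+G_{00}}\delta=\frac{G_{kl}}\delta+O(e/\delta).
$$

By (17), $Z$ satisfies each inequality of (3) up to $O(e/\delta)$. By (11) and (16), $Q_k\bullet X=Z_{kk}+O(e/\delta)$. Finally, $q\le n$ gives $e/\delta=O(n^3\sqrt h)$. This proves (ii). ∎

## 5 Concluding remarks

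We have shown that a pentadiagonal objective matrix does not make the Lagrangian–DNN relaxation (1) easier than a general bounded SDP of comparable size. The difficulty lies entirely in the sign constraints outside the band, since without them the problem decomposes into blocks of order three.

The matrices $H$ come from QOPs. By (7), $H$ is a positively weighted penalty for the linear equations $R_t(x)=0$ and for complementarity between the ends of each arc. Constraints of both kinds are treated in [10], whereas in [1] complementarity arises only from binary variables. The QOPs themselves are artificial. With $x_1=1$ they are infeasible, because (16) with $h=0$ makes the leading $2\times2$ block of every $X\in F(H)$ nonsingular.

When (4) is feasible, a feasible bounded QOP is obtained as follows. Make $x_1$ binary, place the constant coordinate and the slack of $x_1$ in front, and subtract $5x_1^2$ from the objective. The matrices remain pentadiagonal. Since $F(H)$ is nonempty and bounded, the only $X\in\mathbb D^n$ with $H\bullet X=0$ and $X_{11}=0$ is $O$. So the new QOP has exactly one feasible point, and its DNN bound is $\min_{0\le\tau\le1}\tau(\eta^*-5)=\eta^*-5$.

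Assertion (vi) extends to other sparsity graphs. Deleting a vertex or an edge projects the cone of DNN-completable partial matrices. Contracting an edge $\{i,j\}$ amounts to imposing $X_{ii}-2X_{ij}+X_{jj}=0$ and projecting. Blocks of order $\Omega(n)$ are therefore needed for every graph that has the pentadiagonal graph of order $n$ as a minor. One example is the $2\times n$ grid.

These are worst-case results about exact reformulations and high accuracy. They do not exclude good low-accuracy approximations, or cuts that aggregate many sign constraints for a given instance, as in [9]. It would be useful to characterize the families of sparsity graphs for which blocks of bounded order suffice. Such families may contain the block-clique graphs with bounded cliques, and must exclude some $2\times n$ grid as a minor.
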